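# Learning Rational Expectations in Time Average: The Stationary Finite State Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether privately informed traders can learn rational expectations from prices when the exogenous state is serially dependent, so that every past price may be informative. Prices are formed by Jordan's iterative adjustment process. We construct one procedure, based on conditional frequencies, which works for every stationary process with finitely many states and every rule for forming prices from the current state and expectations. Almost surely, a trader's expectations approach, in time average, the true conditional distributions given all the signals, prices and outcomes she has actually seen. The other traders must keep a common timetable for revising and forgetting, but their estimates may be arbitrary. Finiteness cannot be dropped: with a continuum of signals, no scheme succeeds in all environments, even if states are independent over time and the price is linear in expectations. *JEL* Classification Numbers: D82, D83, D84.

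## 1. INTRODUCTION

A trader with rational expectations knows what prices imply about the future. What they imply depends on how the other traders form their expectations, and so it changes while they learn. The usual defense of the hypothesis is that experience will overcome this difficulty if the environment is stationary. This paper examines how far stationarity alone supports that defense.

Bray [4] and Blume and Easley [3] obtained convergence under restrictions on parameters or initial beliefs. A general result is due to Jordan [13]. In his adjustment process [12], the market quotes a sequence of prices at each date. Each is determined by expectations formed before it is quoted, so the learning problem can be solved one stage at a time. His theorem assumes finitely many states, independence over time, a Lipschitz condition on prices, and the use of one estimation procedure by all traders.

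Independence is what makes that argument recursive. If the state is persistent, yesterday's last price bears on today's first expectation, and every stage feeds back on every other. Moreover, a trader may need a long memory to interpret the prices generated by others. Once she uses it, her demand gives the prices a longer memory, which the others must interpret in turn. This is Townsend's problem of forecasting the forecasts of others [21]. Even in linear models with known parameters, equilibrium may have no finite-dimensional representation [5, 11].

The learning results we know of do not cover this problem in general. Marcet and Sargent [15] study least squares learning in linear models of this kind, with a fixed list of regressors. Bayesian convergence theorems such as that of Kalai and Lehrer [14] assume beliefs compatible with the true law of the observations. Collina et al. [6] show that agents without a prior can reach agreement through calibrated forecasts, but calibration is weaker than correctness given one's whole history. A single forecaster can learn any stationary finite state process in time average [1, 2, 18]. In a market, however, the data depend on the learners and are not stationary.

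Our main result, Proposition 4.3, extends the single forecaster's guarantee to the market. The exogenous process may be any stationary finite state process. It need not be Markov, mixing or ergodic. Prices may depend discontinuously on expectations, and different traders may see different prices. A trader need not know the state space, the price rule or the number of traders. The others must keep a common timetable, but they need not estimate well. This last feature addresses Jordan's concern [13, Sect. 6] that each trader's success rests on the estimates of the rest.

Success here means that expectations become correct, in time average, for the prices actually quoted. Jordan instead proves convergence to the expectations of an economy in which learning is complete. Section 2.5 compares the two criteria.

The reasoning is as follows. Divide time into long blocks, and let all traders condition only on the current block. Within a block, prices are again generated recursively. Forgetting costs no more than the information that the exogenous past carries about the exogenous block. Per date this is small, whatever the prices reveal. It remains to learn the successive stages of a block from successive samples. Here the obstacle is that the ergodic theorem has no rate, so no sample size is known to suffice. But at *most* sample sizes, consecutive samples have nearly the same frequencies. The traders therefore rotate through many sizes.

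Two of these ingredients come from the theory of prediction. The bound on the cost of a short memory is due, for one forecaster, to Sharan et al. [19]. Averaging over sample sizes is the device of Drucker [8] and of Qiao and Valiant [17].

Section 2 gives the model, Section 3 illustrates the role of forgetting, and Section 4 proves the main result. Section 5 takes up Jordan's question whether his theorem extends to infinite signal spaces. For unrestricted signal distributions the answer is negative, under his criterion as well as ours. Section 6 lists what remains open.

## 2. THE MODEL

**2.1. DEFINITIONS.** There are $N$ traders and a finite set $\Sigma$ of *outcomes*. Let $\Phi$ be the set of probability distributions on $\Sigma$, and let $\|\cdot\|$ be the $\ell^1$ norm. A *stationary finite state environment* consists of:

1. a finite set $X$ and a stationary $X$-valued process $(x_t)_{t\ge1}$, with law $P$;
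2. functions on $X$ giving each trader's signal $s^i_t=s^i(x_t)$ and the outcome $\sigma_t=\sigma(x_t)\in\Sigma$;
3. for each $i$, a function $w^i$ on $X\times\Phi^N$, with values in an arbitrary set.

We call $w^i(x,\phi^1,\dots,\phi^N)$ the *price* seen by trader $i$ when the state is $x$ and the expectations are $\phi^1,\dots,\phi^N$.

**2.2. Remarks.** In [13] the $x_t$ are independent, and all the $w^i$ equal one selection from the Walrasian prices of an exchange economy. We allow any selection. We also allow rounded prices, local prices, reports of trading volume, and supply shocks that nobody observes. The process $(x_t)$ may be a function of a hidden stationary process on an arbitrary space.

### 2.3. The Generation of the Data

At date $t$, trader $i$ sees $s^i_t$ and forms an expectation $e^i_{0t}\in\Phi$. At each stage $a\ge1$ she sees

$$p^i_{at}=w^i\big(x_t,\,e^1_{a-1,t},\dots,e^N_{a-1,t}\big)$$

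and forms $e^i_{at}$. After all the stages, everyone sees $\sigma_t$. As in [13], trade is understood to take place only at the end of the adjustment.

An *estimation procedure* specifies $e^i_{at}$ as a function of everything trader $i$ has seen so far. An *estimation scheme* is a procedure for each trader. Given a scheme, every variable at date $t$ is a function of $x_1,\dots,x_t$.

**2.4. DEFINITIONS.** Given an environment and a scheme, let $\rho^i_{at}$ be the conditional distribution of $\sigma_t$ under $P$, given all of trader $i$'s observations from date 1 through stage $a$ of date $t$. On events of probability zero it is chosen arbitrarily. Trader $i$ is *successful* if

$$\frac1T\sum_{t=1}^T\ \sup_{a\ge0}\|e^i_{at}-\rho^i_{at}\|\longrightarrow0\qquad\text{a.s.}\tag{S}$$

A scheme is successful if every trader is.

**2.5. Remarks.** The distribution $\rho^i_{at}$ is what trader $i$ would believe if she knew the environment and everyone's procedure, and forgot nothing. Condition (S) says that her errors tend to zero outside a set of dates of density zero.

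The exceptional dates cannot be removed, even with one trader and no prices. For every estimator there is a stationary ergodic binary process on which, with probability at least $1/8$, the error in the estimated probability has upper limit at least $1/4$ [2, 18; see 10, Theorem 1].

When the $x_t$ are independent, Jordan uses another benchmark. Define functions of the state recursively by

$$\phi^i_a=P(\sigma\in\cdot\mid s^i,f^i_1,\dots,f^i_a),\qquad f^i_{a+1}=w^i(x,\phi^1_a,\dots,\phi^N_a).$$

He requires $e^i_{at}-\phi^i_a(x_t)\to0$ a.s. This implies

$$\frac1T\sum_{t=1}^T\|e^i_{at}-\phi^i_a(x_t)\|\longrightarrow0\qquad\text{a.s., for all }i,a.\tag{J}$$

The benchmarks differ because the prices quoted during learning need not carry the same information as the $f^i_a$. Our main result therefore does not contain Jordan's.

## 3. AN EXAMPLE

We first show that the memory a trader needs is set by the other traders. Let all the signals $s^1_t,s^2_t$ be independent fair bits. Let $\sigma_t=s^1_t\oplus s^2_t$, where $\oplus$ is addition modulo 2. The price is trader 1's probability that $\sigma_t=1$, whose correct value is $1/2$. Suppose that for $t>m$ she uses

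$$\tfrac12+\delta\,(s^1_t\oplus\sigma_{t-m}),$$

where $\delta>0$ is small. Trader 2 can then deduce $\sigma_t$ from her signal, the price and $\sigma_{t-m}$. If she uses only dates after $t-m$, she can deduce nothing. An arbitrarily small error by one trader thus makes an arbitrarily old observation indispensable to the other.

Now suppose that all traders forget at the same moment. Take any stationary finite state environment, assume for the present that it is known, and divide time into blocks of $L$ dates. Let every expectation be the true conditional distribution given the trader's observations in the current block. This is a recursive definition, and it makes those observations functions of the block's states $\xi\in X^L$.

Fix a trader, a stage $a$ and a block. Let $Y$ be her observations before the block. Let $Z_\ell$ be her observations in the block through stage $a$ of its $\ell$th date, and put $Z_{L+1}=\xi$. Then $Z_{\ell+1}$ determines $Z_\ell$ and the $\ell$th outcome. Pinsker's inequality and the chain rule for mutual information give

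$$\frac1L\sum_{t\in\text{block}}E\|e^i_{at}-\rho^i_{at}\|^2\le\frac2L\sum_{\ell=1}^L I(Z_{\ell+1};Y\mid Z_\ell)\le\frac2L I(\xi;Y)\le2\Big(\frac{H(x_1,\dots,x_L)}L-\bar H\Big),$$

where $H$ is entropy and $\bar H$ is the entropy rate. The last expression tends to zero as $L\to\infty$.

The calculation is of the kind used in [19]. What matters here is that the bound involves only the exogenous process. Longer blocks make prices more complicated, but this does not affect the bound. The next section removes the assumption that the environment is known.

## 4. THE MAIN RESULT

### 4.1. The Timetable

For each $L\ge1$ put

$$B=2^{L^2},\qquad J=LB,\qquad R=B^2,\qquad K=B^5.$$

A *block* of order $L$ consists of $L$ consecutive dates. Its *word* is its sequence of states, an element of $X^L$. A *sample* of size $n$ consists of $n$ consecutive blocks. A *round* consists of $R$ consecutive samples of equal size.

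A *cycle* of order $L$ consists, for each $k=0,\dots,K-1$ in turn, of $R^{K-1-k}$ rounds with sample size $R^k$. Each sample size thus occupies the same share of the cycle, whose length is $C_L=LKR^K$.

Time is divided into $C_2$ cycles of order 1, then $C_3$ cycles of order 2, and so on. The length of the current cycle is a vanishing fraction of elapsed time. Hence time averages of nonnegative terms need only be bounded at the ends of cycles.

A *position* in a block is a pair $(\ell,a)$, where $1\le\ell\le L$ is a date and $0\le a<B$ is a stage. Number the positions $1,\dots,J$ in chronological order. A trader's *record* at any moment is the list of her observations since the beginning of the current block.

### 4.2. The Procedures

In each round, sample $j$ is used to learn about position $j$, for $j=1,\dots,J$. Suppose position $j$ is $(\ell,a)$ with $a\ge1$. A record $h$ at this position is *news* to a trader if sample $j$ contains both a block in which her record at $j$ was $h$, and a block in which it differed from $h$ in the last price only.

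A trader *keeps the timetable* if in every round she behaves as follows.

1. At the end of sample $j\le J$, she fixes a table for position $j$ and uses it for the rest of the round.
2. If $a=0$, the table assigns an expectation to each record. If $a\ge1$, it assigns an expectation to each record that is news; at other records she repeats her expectation from the preceding stage.
3. At stages $a\ge B$ she repeats her preceding expectation.

The entries of a table may depend in any way on what she has seen before fixing it. Her expectations at positions which do not yet have a table are unrestricted.

She uses the *frequency procedure* if, in addition, her entry for record $h$ at position $j=(\ell,a)$ is the frequency distribution of the $\ell$th outcome among the blocks of sample $j$ in which her record at $j$ was $h$. If there are no such blocks, or no table yet, she uses the uniform distribution. This procedure requires knowledge only of $\Sigma$ and the date.

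**4.3. PROPOSITION.** *In every stationary finite state environment, if all traders keep the timetable, then each trader who uses the frequency procedure is successful. In particular, one estimation scheme is successful in all such environments.*

The proof uses four lemmas. Fix an environment and a scheme in which all traders keep the timetable. For order $L$, write $D=|X|^L$ and $\eta=1/B$. Note that $D\eta^{1/2}\to0$ as $L\to\infty$.

In a given round, let $\mu_r$ be the frequency distribution of words in sample $r$, and let $\bar\mu$ be the mean of $\mu_1,\dots,\mu_R$. The round is *steady* if

$$|\mu_r(\xi)-\bar\mu(\xi)|\le\eta\qquad\text{for all }r\text{ and }\xi.$$

Let $L(t)$ be the order at date $t$.

**4.4. LEMMA.** *Almost surely,*

$$\frac1T\sum_{t\le T}L(t)\,\mathbf 1\{t\text{ lies in an unsteady round}\}\longrightarrow0.$$

*Proof.* Fix $L$. Let $v_k\in[0,1]$ be the expected squared Euclidean norm of the frequency distribution of words in $R^k$ consecutive blocks. By stationarity it does not depend on the starting date. In a round with sample size $R^k$,

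$$E\sum_{r=1}^R\|\mu_r-\bar\mu\|_2^2=R(v_k-v_{k+1}).$$

Such a round is therefore unsteady with probability at most $R\eta^{-2}(v_k-v_{k+1})$.

Let $F_m$ be the fraction of dates in the $m$th cycle of order $L$ that lie in unsteady rounds. Averaging over $k$ gives a telescoping sum, so

$$EF_m\le R\eta^{-2}/K=1/B.$$

Steadiness depends only on the states. We may thus define $F_m$ for all $m$ by continuing cycles of order $L$ forever, and this sequence is stationary. The maximal ergodic inequality yields

$$P\Big(\sup_m\frac{F_1+\dots+F_m}m>L^{-2}\Big)\le L^2\,EF_1\le L^2/B.$$

These bounds are summable in $L$. Almost surely, then, for all large $L$ and all $m$, unsteady rounds fill at most a fraction $L^{-2}$ of the first $m$ cycles of order $L$. The lemma follows. ∎

Define the *reference distribution* of a round by

$$q(\xi)=(1-\eta)\mu_1(\xi)+\eta/D.$$

It is used only in the proof. In a steady round,

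$$|\mu_r(\xi)-\mu_{r'}(\xi)|\le2\eta,\qquad|\mu_r(\xi)-q(\xi)|\le3\eta\qquad\text{for all }r,r',\xi.\tag1$$

A block, and each date in it, is *good* if it lies in a sample $r>J$ of a steady round and its word satisfies $q(\xi)\ge\eta^{1/2}$. By (1), the fraction of blocks of a steady round that are not good is at most $J/R+D(\eta^{1/2}+3\eta)$. This tends to zero. By Lemma 4.4, the good dates almost surely have density one.

Once all the tables of a round are fixed, every record in a block is a function of the block's word. Let $E^i_{\ell a}(\xi)$ be the set of words which give trader $i$ the same record as $\xi$ at stage $a$ of date $\ell$.

The record at position $j$ depends only on the tables for earlier positions, and these are already in use in sample $j$. Hence *the same sets describe the records at position $j$ in sample $j$*. This is where Jordan's recursion enters.

**4.5. LEMMA.** *Suppose $B>\max\{9,ND\}$ and trader $i$ uses the frequency procedure. If $t$ is the $\ell$th date of a good block with word $\xi$, then for all $a\ge0$,*

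$$\big\|e^i_{at}-q\big(\sigma_\ell\in\cdot\mid E^i_{\ell a}(\xi)\big)\big\|\le6D\eta^{1/2},$$

*where $\sigma_\ell$ denotes the $\ell$th outcome of a word.*

*Proof.* We first show that the adjustment ends before the tables run out. Fix $\ell$. At each stage, the traders' records define $N$ partitions of $X^L$, which become finer with the stage. Their total number of cells lies between $N$ and $ND$. So at some stage $a^*$ with $1\le a^*\le ND$, none of them is refined.

No record at that stage is news, and so nobody changes her expectation at any word. The next prices then repeat the last ones and refine no partition. By induction, expectations and partitions are constant from $a^*$ on. It therefore suffices to consider $a<B$.

Write $E_c=E^i_{\ell c}(\xi)$. Since $q(\xi)\ge\eta^{1/2}>3\eta$, the word $\xi$ occurs in every sample of the round. Let $b\le a$ be the last stage at which trader $i$'s record was news, with $b=0$ if there is none. Let $j$ be the number of position $(\ell,b)$. Then

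$$e^i_{at}=\mu_j(\sigma_\ell\in\cdot\mid E_b).$$

Take $\zeta\in E_b\setminus E_a$. For some $c$ with $b<c\le a$ we have $\zeta\in E_{c-1}\setminus E_c$. The sample for position $(\ell,c)$ contains $\xi$, and the record there is not news, so that sample does not contain $\zeta$. By (1), $\mu_j(\zeta)\le2\eta$.

Let $\alpha$ be $\mu_j$ restricted to $E_b$, and let $\beta$ be $q$ restricted to $E_a$. By the preceding paragraph and (1), they differ by at most $3\eta$ at every word. Also $\|\beta\|\ge q(\xi)\ge\eta^{1/2}$. Hence

$$\Big\|\frac\alpha{\|\alpha\|}-\frac\beta{\|\beta\|}\Big\|\le\frac{2\|\alpha-\beta\|}{\|\beta\|}\le6D\eta^{1/2}.$$

Passing to the distribution of $\sigma_\ell$ does not increase this distance. ∎

Next define a law $Q$ on sequences of states, block by block. Given the past, a word in the first sample of a round is uniform on $X^L$. A word in any later sample has that round's distribution $q$. Every finite sequence has positive probability under $Q$. Put

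$$\Lambda_T=P(x_1,\dots,x_T)\big/Q(x_1,\dots,x_T).$$

**4.6. LEMMA.** $\limsup_T T^{-1}\log\Lambda_T=0$ *a.s. under $P$.*

*Proof.* Fix $m$. Let $\nu_L$ be the distribution on $X^L$ under which the first $\min\{m,L\}$ states are uniform and each later state follows the conditional law, under $P$, of a state given its $m$ predecessors. We compare the $Q$-probability of each block, given the past, with its $\nu_L$-probability.

In a sample $r\ge2$ of a steady round, the average over blocks of $\log(\nu_L/q)$ is

$$\sum_\xi\mu_r(\xi)\log\frac{\nu_L(\xi)}{q(\xi)}\le\sum_\xi\mu_r(\xi)\log\frac{\mu_r(\xi)}{q(\xi)}\le\sum_\xi\frac{(\mu_r(\xi)-q(\xi))^2}{q(\xi)}\le9D^2\eta.$$

Here we used the nonnegativity of relative entropy, the inequality $\log y\le y-1$, and then (1) with $q\ge\eta/D$.

For any other block, the corresponding log ratio is at most $\log(D/\eta)$, which is $O(L)$ per date. First samples fill a fraction $1/R$ of each cycle, and unsteady rounds are covered by Lemma 4.4. The number of blocks up to $T$ is $o(T)$, so the uniform initial states under $\nu_L$ contribute $o(T)$. Thus, at the ends of cycles,

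$$-\log Q(x_1,\dots,x_T)\le-\sum_{m<t\le T}\log P(x_t\mid x_{t-m},\dots,x_{t-1})+o(T)\qquad\text{a.s.}$$

By the ergodic theorem, the right side divided by $T$ converges to a random variable $\gamma_m$ with mean $H(x_{m+1}\mid x_1,\dots,x_m)$. The left side increases with $T$, so $\gamma_m$ bounds its upper growth rate along all $T$.

The Shannon–McMillan–Breiman theorem for stationary finite state processes [9, Chap. 3] states that $-T^{-1}\log P(x_1,\dots,x_T)$ converges a.s. to a random variable $\gamma$ with mean $\bar H$. Hence

$$Z:=\limsup_T T^{-1}\log\Lambda_T\le\gamma_m-\gamma.$$

Since $E(1/\Lambda_T)\le1$, Markov's inequality and the Borel–Cantelli lemma give $Z\ge0$ a.s. Finally $E\gamma_m\to\bar H$, so $EZ=0$. ∎

The last lemma transfers this property of the states to any observer of them. Its martingale is the familiar one that relates likelihood ratios to Hellinger distances; compare Vovk [22].

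**4.7. LEMMA.** *Let $\mathcal G_0,\mathcal G_1,\dots$ be successively finer partitions, with $\mathcal G_0$ trivial and $\mathcal G_t$ determined by $x_1,\dots,x_t$. Let $d_t$ be the $\ell^1$ distance between $P(\cdot\mid\mathcal G_{t-1})$ and $Q(\cdot\mid\mathcal G_{t-1})$ on the cells of $\mathcal G_t$. Then $T^{-1}\sum_{t\le T}d_t^2\to0$ a.s. under $P$.*

*Proof.* Let $\lambda_T$ be the ratio of the $P$- and $Q$-probabilities of the realized cell of $\mathcal G_T$. Let

$$\beta_t=\sum_{G\in\mathcal G_t}\big[P(G\mid\mathcal G_{t-1})\,Q(G\mid\mathcal G_{t-1})\big]^{1/2}.$$

The Cauchy–Schwarz inequality gives $d_t^2\le4(1-\beta_t^2)$, so $\beta_t\le\exp(-d_t^2/8)$.

Under $P$, the process $M_T=\lambda_T^{-1/2}\prod_{t\le T}\beta_t^{-1}$ is a martingale with mean one. Also $E_P(\lambda_T/\Lambda_T)\le E_Q\lambda_T=1$. By Hölder's inequality,

$$E_P\Big[\Lambda_T^{-1/3}\exp\Big(\tfrac1{12}\sum_{t\le T}d_t^2\Big)\Big]\le E_P\big[M_T^{2/3}(\lambda_T/\Lambda_T)^{1/3}\big]\le1.$$

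Markov's inequality and the Borel–Cantelli lemma now show that, almost surely,

$$\sum_{t\le T}d_t^2\le4\log\Lambda_T+24\log T$$

for all large $T$. Apply Lemma 4.6. ∎

**4.8. Proof of Proposition 4.3.** Fix a trader $i$ who uses the frequency procedure, and a rational $\varepsilon>0$. At each date, expectations and prices are constant from stage $B$ on, so the supremum in (S) is a maximum over $a\le B$.

Let $\tau_t$ be the first stage at which $\|e^i_{at}-\rho^i_{at}\|>\varepsilon$, or $B$ if there is none. Write $e_t$ and $\rho_t$ for the two distributions at that stage. It suffices to prove that

$$\frac1T\sum_{t\le T}\|e_t-\rho_t\|\longrightarrow0\qquad\text{a.s.},\tag2$$

for then the dates at which the supremum exceeds $\varepsilon$ have density zero.

Let $\mathcal F_t$ be the partition generated by her observations through stage $\tau_t$ of date $t$. Whether $\tau_t=a$ is determined by her observations through stage $a$, so $\rho_t=P(\sigma_t\in\cdot\mid\mathcal F_t)$. Let $\mathcal G_t$ refine $\mathcal F_t$ by also specifying all states before the current block, and put

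$$\tilde\rho_t=P(\sigma_t\in\cdot\mid\mathcal G_t).$$

Both sequences of partitions become finer with $t$, and $\mathcal F_{t+1}$ determines $\sigma_t$. Lemma 4.7 applies to $(\mathcal G_t)$, and

$$\|\tilde\rho_t-Q(\sigma_t\in\cdot\mid\mathcal G_t)\|\le d_{t+1}.$$

Suppose $t$ is the $\ell$th date of a block with word $\xi$ in a sample $r>J$. The states before the block determine $q$, all the tables, and trader $i$'s earlier observations. The only further information in $\mathcal G_t$ is her record. Therefore

$$Q(\sigma_t\in\cdot\mid\mathcal G_t)=q\big(\sigma_\ell\in\cdot\mid E^i_{\ell\tau_t}(\xi)\big).$$

By Lemma 4.5, $\|e_t-\tilde\rho_t\|\le d_{t+1}+6D\eta^{1/2}$ at all sufficiently late good dates. These have density one, so

$$\frac1T\sum_{t\le T}\|e_t-\tilde\rho_t\|\longrightarrow0\qquad\text{a.s.}\tag3$$

It remains to replace $\tilde\rho_t$ by $\rho_t$. Put $g_t=e_t-\rho_t$, which is determined by $\mathcal F_t$. Let $\mathbf 1_{\sigma_t}\in\Phi$ be the point mass at $\sigma_t$. The inner products

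$$g_t\cdot(\mathbf 1_{\sigma_t}-\rho_t)\qquad\text{and}\qquad g_t\cdot(\mathbf 1_{\sigma_t}-\tilde\rho_t)$$

are bounded martingale differences, for $(\mathcal F_t)$ and $(\mathcal G_t)$ respectively. Their time averages tend to zero a.s., and hence so does that of $g_t\cdot(\tilde\rho_t-\rho_t)$. Since

$$g_t\cdot g_t=g_t\cdot(e_t-\tilde\rho_t)+g_t\cdot(\tilde\rho_t-\rho_t),$$

(3) implies (2). ∎

**4.9. Remarks.** In an exchange economy, the adjustment at each date ends at a price which clears the market exactly. Condition (S) covers that last stage. Thus, if everyone uses the frequency procedure, then along a set of dates of density one the expectations supporting the final trades become correct given all observations, including the final price itself.

The proof also applies to a market which closes after a fixed number of stages, for example after one quotation. The termination argument in Lemma 4.5 is then unnecessary.

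## 5. INFINITELY MANY SIGNALS

We now allow an uncountable state space and require estimation procedures to be Borel measurable. Conditions (S) and (J) keep their meaning. States will be independent over time, and the economy is a linear market with a supply shock.

**5.1. DEFINITIONS.** Let $\Sigma=\{0,1\}$, and identify an expectation with the probability of $\sigma=1$. A state is $(u,y,z,\sigma)$. Here $u$ and $y$ are infinite sequences of bits, and $z\in[0,1)$ has binary digits $z(1),z(2),\dots$. Traders 1, 2 and 3 see $u$, $y$ and $z$, respectively.

There are two goods. Traders 1 and 2 have utility $c_2+U(c_1)+\sigma c_1$ and endowment $(1/2,\,100)$. Trader 3 has utility $c_2+U(c_1)$ and endowment $(5-z/2,\,100)$. The function $U$ is increasing and strictly concave, with $U'(c)=10-c$ on $[0,9]$. The unique Walrasian price of good 1 in terms of good 2 is

$$p=8+(2\phi^1+2\phi^2+z)/6,\tag4$$

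and everyone sees it.

Let $\mathbf n=(n_1,n_2,\dots)$ be a strictly increasing sequence of positive integers, of length $r$ with $0\le r\le\infty$. Define a distribution $\pi_{\mathbf n}$ of the state as follows. The bits of $u$ are independent and fair, and $z$ is uniform and independent of $u$. Given $(u,z)$, the probability that $\sigma=1$ is

$$\theta(u)=\frac12+\sum_{j\ge1,\ 2j\le r}2^{-j-2}\big(2u(n_{2j})-1\big)\in[\tfrac14,\tfrac34].$$

Finally,

$$y(n_{2j-1})=\sigma\oplus z(j)\qquad\text{whenever }2j-1\le r,$$

and the other bits of $y$ are fair and independent of everything else. Let $\mathcal E$ be the family of environments in which the states are drawn independently from some $\pi_{\mathbf n}$.

Trader 2 can deduce $\sigma$ if she can read a suitable digit of the supply shock from the price. Each digit is masked by a term of $\theta$. It is exposed while trader 1 has learned the earlier terms but has not yet discovered that one.

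**5.2. PROPOSITION.** *No estimation scheme satisfies* (S) *for all traders in every environment of $\mathcal E$. No estimation scheme satisfies* (J) *in every environment of $\mathcal E$.*

*Proof.* Suppose a scheme satisfies one of the two conditions throughout $\mathcal E$. Under either, trader 1's benchmark at stage 0 is $\theta(u_t)$. By bounded convergence, for every $\mathbf n$,

$$\delta_T:=\frac1T\sum_{t\le T}E\,|e^1_{0t}-\theta(u_t)|\longrightarrow0.\tag5$$

Trader 2 knows her own expectation, so by (4) the first price tells her exactly $V_t=2e^1_{0t}+z_t$. Let $A_{kt}$ be the event that $V_t$ and $z_t$ have the same $(k+1)$th binary digit after the point. Define

$$\ell_T=\frac1T\sum_{t\le T}E\,|e^2_{1t}-\sigma_t|,\qquad\alpha_{kT}=\frac1T\sum_{t\le T}P(A_{kt}).$$

*Step 1. If $\mathbf n$ has length $2k$, with $k\ge1$, then $\alpha_{kT}\to0$ and $\liminf_T\ell_T\ge1/8$.*

Here $2\theta(u)$ is uniform on $2^k$ consecutive odd multiples of $2^{-k-1}$. Hence the $(k+1)$th digit of $2\theta+z$ is $1-z(k+1)$. The event $A_{kt}$ can occur only if a multiple of $2^{-k-1}$ lies between $V_t$ and $2\theta(u_t)+z_t$. Since $z_t$ is uniform given the past and $u_t$, we get $\alpha_{kT}\le2^{k+2}\delta_T$.

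Given the past and $(u_t,y_t,\sigma_t)$, the variable $z_t$ is uniform on an interval of length $2^{-k}$. So replacing $V_t$ by $2\theta(u_t)+z_t$ as the argument of trader 2's rule changes her expected loss by at most $2^{k+1}E|e^1_{0t}-\theta(u_t)|$. By (5), it suffices to prove

$$E\,|g(y,2\theta+z)-\sigma|\ge1/8\tag6$$

for every measurable $g$ with values in $[0,1]$.

Let $b\in\{0,\dots,2^k-1\}$ be the rank of $\theta(u)$ among its possible values. Put $m=\lfloor2^kz\rfloor$ and $m'=2^k-1-m$. Apart from variables independent of $(\sigma,b,m)$, the observation $(y,2\theta+z)$ consists of $b+m$ and the $k$ bits $\sigma\oplus z(j)$. These agree at the two triples

$$(0,b,m)\qquad\text{and}\qquad(1,\,b+m-m',\,m').$$

For each $m$, the second triple is possible for $2^k-|m-m'|$ values of $b$. Summing over $m$ gives $4^k/2$ disjoint pairs of triples. Every triple has probability at least $4^{-k}/4$, and $|g|+|g-1|=1$. This proves (6).

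*Step 2. If $\mathbf n$ has length $2k+1$, with $k\ge1$, and* (J) *holds, then $\ell_T\to0$.*

The number $2\theta+z$ still reveals $z(k+1)$, and now $y$ contains $\sigma\oplus z(k+1)$. Thus $\phi^2_1=\sigma$ a.s., and (J) gives the claim.

*Step 3. A further term of $\mathbf n$ can be hidden for any prescribed time.*

Fix a finite $\mathbf n$ and a finite set $I$ of integers beyond its last term. Append a term $n$ drawn once, uniformly from $I$. We claim that the law of the first $T$ states changes, in $L^1$ distance, by at most $(2^T/|I|)^{1/2}$.

If the new term has index $2j-1$, the one-date likelihood ratio is $2\cdot\mathbf 1\{y(n)=\sigma\oplus z(j)\}$. If it has index $2j$, the ratio is

$$1+\frac{2^{-j-2}(2u(n)-1)(2\sigma-1)}{\pi_{\mathbf n}(\sigma\mid u)}.$$

Both are at most 2. Under $\pi_{\mathbf n}$, the bits indexed by $I$ are fair and independent of each other and of everything else. Conditional on the remaining variables, the $T$-date ratios for different $n\in I$ are therefore independent, with mean one and second moment at most $2^T$. Their average has variance at most $2^T/|I|$, which proves the claim.

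*Step 4. Construction of a random infinite sequence.*

We choose finite sets $I_1,I_2,\dots$, each to the right of the last, and dates $1=T_0<T_1<\cdots$. Let $\Pi_r$ be the law of the state process when $n_1,\dots,n_r$ are drawn once, independently and uniformly from $I_1,\dots,I_r$. Define $\Pi_\infty$ likewise.

Given $T_{r-1}$, choose $I_r$ with $|I_r|\ge4^r2^{T_{r-1}}$. Then $\Pi_r$ is a finite mixture, so Steps 1 and 2 allow us to choose $T_r$ such that, under $\Pi_r$:

- if $r=2k$, then $\ell_{T_r}\ge1/8-1/k$ and $\alpha_{kT_r}\le1/k$;
- if $r=2k+1\ge3$ and the assumed condition is (J), then $\ell_{T_r}\le1/k$.

By Step 3, the laws of the first $T_r$ states under $\Pi_r,\Pi_{r+1},\dots$ converge in $L^1$ distance, to a limit within $2^{-r}$ of the first of them. The limit is the law under $\Pi_\infty$. Indeed, the series for $\theta$ converges uniformly, so the two agree on all events involving only finitely many bits of the $u_t$ and $y_t$. Hence, under $\Pi_\infty$,

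$$\liminf_k\ell_{T_{2k}}\ge\tfrac18,\qquad\alpha_{kT_{2k}}\to0,\qquad\text{and, given (J),}\quad\ell_{T_{2k+1}}\to0.\tag7$$

*Step 5. The contradiction.*

Suppose (J) holds. For each infinite $\mathbf n$, $\ell_T$ converges to $E|\phi^2_1-\sigma|$. By bounded convergence, $\ell_T$ also converges under $\Pi_\infty$. This contradicts (7).

Suppose (S) holds, and fix an infinite $\mathbf n$. Consider the guess

$$y_t(n_{2k+1})\oplus1\oplus\big(\text{the }(k+1)\text{th digit of }V_t\big).$$

It is a function of trader 2's observations at stage 1, and it equals $\sigma_t$ outside $A_{kt}$. Writing $\rho=\rho^2_{1t}$, we obtain

$$E|\rho-\sigma_t|=2E[\rho(1-\rho)]\le2E\min\{\rho,1-\rho\}\le2P(A_{kt}).$$

Hence, for every $k$,

$$\ell_T-2\alpha_{kT}\le\frac1T\sum_{t\le T}E\,|e^2_{1t}-\rho^2_{1t}|,$$

and the right side tends to zero. So $\limsup_k(\ell_{T_{2k}}-2\alpha_{kT_{2k}})\le0$ for each infinite $\mathbf n$. These quantities are bounded, so by Fatou's lemma the same holds under $\Pi_\infty$. This also contradicts (7). ∎

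**5.3. Remarks.** The price (4) is Lipschitz in expectations, so Jordan's regularity condition is no remedy. The proof is unchanged if the traders know (4) and are shown the entire state after each date. Hiding successive perturbations from successive samples is a standard method in statistics; see Devroye and Györfi [7] and, for conditional independence, Sutherland [20].

Our utilities are linear in good 2, whereas [13] assumes strict concavity. This is inessential. For trader 3, apply the transformation $v\mapsto-e^{-v}$. For traders 1 and 2, subtract

$$\varepsilon\big[(100-c_2)/(c_1-\tfrac12)\big]^2$$

from $c_2+U(c_1)$ on the rectangle $[1,3]\times[70,100]$, which contains their demands for $8\le p\le9$. For small $\varepsilon$, the result has a positive gradient and a negative definite Hessian there. To extend it to the orthant, subtract a small multiple of $\sqrt{c_1}+\sqrt{c_2}$, take the infimum of the tangent planes, and add the multiple back. The $\varepsilon$ term is constant on budget lines, so demands at these prices are unchanged and (4) remains a Walrasian price.

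## 6. CONCLUDING REMARKS

With finitely many states and a common timetable, stationarity is enough for rational expectations to be learned in time average. The regress of forecasts can be cut at a vanishing cost, and no trader needs a model of the others. With unrestricted signals, even independence and a linear price rule are not enough.

Proposition 4.3 is a possibility theorem. Its timetable is extremely slow, and we claim no rate of convergence. Nor do we show that prices approach a single stationary process. The timetable is a substantial form of coordination, and we do not know how much of it is necessary. The outcome being forecast is exogenous, so economies in which demand depends on forecasts of future prices are not covered.

Proposition 5.2 uses signals that have infinitely many bits in common. It leaves open what can be learned when the signals have a joint density.
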